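# A SHARP MAJORANT CONDITION FOR NEWTON'S METHOD IN A BANACH SPACE WITH A CONVERGENCE STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a semilocal theorem for Newton's method in a Banach space with a convergence structure, in which the operator and its majorant are linked by a single inequality. The majorant need not be convex or differentiable, and nothing is assumed about the Newton iterates. For symmetric generalized norms we construct explicit majorants. If the center and Lipschitz majorants have quadratic nonlinear parts in the ratio $1:k$ with $k>1$, then $k$ can be replaced by $3-4/(1+\sqrt{2k-1})<\min\{k,3\}$. No smaller factor gives the inequality throughout this class. For finite, symmetric, continuous generalized norms we also prove a converse. Every $C^1$ operator that violates the inequality can be placed in a triangular system whose other rows satisfy it and on which Newton's method cycles.

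**A.M.S. Subject Classification Codes.** 65J15, 47J25, 47H07, 49M15.

**Key Words and Phrases.** Newton's method, convergence structure, majorant principle, center-Lipschitz condition, converse theorem.

## 1. Introduction

Suppose that a zero of an operator $G$ on a Banach space $X$ is sought near $\bar x$. With $A$ an approximate inverse of $G'(\bar x)$, put

$$F(x)=AG(\bar x+x) \tag{1}$$

and consider the iteration

$$x_0=0,\qquad x_{n+1}=x_n+J(x_n)^*(-F(x_n))\quad(n\ge0). \tag{2}$$

Here $J(x)$ is a bounded linear operator and the star denotes inversion by the Neumann series. Newton's method is the case $J=F'$.

Meyer [8] unified the Kantorovich theorem and monotone convergence by means of a cone-valued Lipschitz majorant $L$. Argyros [2] added a center majorant $L_0$, aiming to test convergence on a majorant $M$ smaller than $L$. His theorem, however, has a hypothesis on all the iterates, and it still needs the iterates of $L$ to be bounded (Remark 1). Later work in this setting treats finer majorizing sequences [3] and nondifferentiable operators [1]. For ordinary norms, weaker criteria are given in [4], [6].

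We remove the hypothesis on the iterates and identify the condition that $M$ has to satisfy.

- Theorem 1 proves convergence under one inequality, (4), in every convergence structure.
- Theorem 2 constructs $M$ from $L_0$ and $L$ when the generalized norm is symmetric. However large $L$ is, tripling the nonlinear part of $L_0$ suffices.
- Theorem 3 shows, for finite, symmetric, continuous generalized norms, that (4) is necessary if convergence is to survive coupling with other equations that satisfy (4).

Bounding Newton steps by increments of one function is a classical idea [9], also used in [6]. Separate bounds for the linear part and the remainder occur in [5] and in the proof in [2]. The factor $3$ is known for absolute value equations [7]. The formulation of Theorem 3 is modelled on converse small-gain theorems in control theory. We know of no earlier converse, or least majorant, in the present setting. Two examples close the paper.

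## 2. Semilocal Convergence Analysis

Definitions 1 and 2 follow [2], [8].

**Definition 1.** A *convergence structure* $(X,V,E)$ consists of:

- a real Banach space $X$;
- a real Banach space $V$, ordered by a closed convex cone $C$ on which its norm is monotone;
- a closed convex cone $E$ with $\{0\}\times C\subseteq E\subseteq X\times C$.

For each $x$ in $D=\{x:(x,r)\in E\text{ for some }r\}$ there must be a least such $r$, denoted by $|x|$, and $\|x\|\le\|\,|x|\,\|_V$ must hold.

We write $|x|\le r$ for $(x,r)\in E$, and put $U(p)=\{x:|x|\le p\}$. The relation $|x|\le r$ is preserved by sums, positive multiples, limits and integrals. It implies $\|x\|\le\|r\|_V$. The structure is *symmetric* if $E$ is invariant under $(x,r)\mapsto(-x,r)$. On $\mathbf R^n$ we use the componentwise modulus.

**Definition 2.** For $\Lambda\in L(X)$, let $B(\Lambda)$ be the set of positive $K\in L(V)$ such that $|z|\le c$ implies $|\Lambda z|\le Kc$. Put $\Lambda^*y=\sum_{j\ge0}(I-\Lambda)^jy$ when the series converges. A $C^1$ operator $L$ is *order convex* on $[0,p]$ if $L'(r')-L'(r)$ is positive for $0\le r\le r'\le p$.

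Let $F$ and $J$ be defined on $U(p)$, and write

$$T(y)=y-F(y),\qquad P(y)=I-J(y),\qquad R(y,z)=T(y+z)-T(y)-P(y)z. \tag{3}$$

**Definition 3.** A map $M:[0,p]\to V$ is a *step majorant* if, whenever $|y|\le r$, $|z|\le c$ and $r+c\le p$, both $P(y)z$ and $R(y,z)$ lie in $D$ and

$$|P(y)z|+|R(y,z)|\le M(r+c)-M(r). \tag{4}$$

Taking $y=z=0$ shows that a step majorant is isotone. Also, (4) gives

$$|T(y+z)-T(y)|\le M(r+c)-M(r). \tag{5}$$

We shall assume that

$$M(p)\le p,\qquad |-F(0)|\le M(0), \tag{6}$$

and that the iterates of $M$ converge in norm to a fixed point:

$$M^n(0)\to b=M(b). \tag{7}$$

**Lemma 1.** *Let $M$ be a step majorant satisfying (6) and (7). Suppose that*

$$|y|\le r\le b,\qquad |-F(y)|\le M(r)-r. \tag{8}$$

*Then $h=J(y)^*(-F(y))$ exists, and $r'=M(r)+|P(y)h|$ satisfies*

$$|h|\le r'-r,\qquad M(r)\le r'\le b,\qquad |-F(y+h)|\le M(r')-r'. \tag{9}$$

*Proof.* Write $P=P(y)$, $f=-F(y)$ and $u_j=M^j(r)$. By (8) the sequence $u_j$ increases. Since $M^j(0)\le u_j\le b$, it converges to $b$.

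We claim that $|P^jf|\le u_{j+1}-u_j$. For $j=0$ this is (8). Given the claim for $j$, apply (4) with $z=P^jf$, with $u_j$ in place of $r$, and with $c=u_{j+1}-u_j$. This gives the claim for $j+1$.

Hence $h=\sum_jP^jf$ converges, $|h|\le b-r$, and $h=f+Ph$. By (4) with $c=b-r$ we have $|Ph|\le b-M(r)$, so $r'\le b$. Moreover,

$$|h|\le|f|+|Ph|\le r'-r.$$

Now apply (4) with $c=r'-r$:

$$|R(y,h)|\le M(r')-M(r)-|Ph|=M(r')-r'.$$

Finally, $-F(y+h)=f+Ph-h+R(y,h)=R(y,h)$. ∎

The main convergence theorem follows.

**Theorem 1.** *Let $(X,V,E)$ be a convergence structure and let $M$ be a step majorant on $[0,p]$ satisfying (6) and (7). Then the sequence (2) is well defined, remains in $U(b)$ and converges to a zero $x^*$ of $F$. This zero is unique in $U(q)$ for every $q\in[b,p]$ with $M^n(q)\to b$, and in particular in $U(b)$. Moreover, the sequence*

$$d_0=0,\qquad d_{n+1}=M(d_n)+|P(x_n)(x_{n+1}-x_n)| \tag{10}$$

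*satisfies, for all $n\ge0$,*

$$\begin{gathered}M^n(0)\le d_n\le b,\qquad |x_{n+1}-x_n|\le d_{n+1}-d_n,\\ |-F(x_n)|\le M(d_n)-d_n,\qquad |x^*-x_n|\le b-d_n.\end{gathered} \tag{11}$$

*Proof.* By (6), the pair $(x_0,d_0)$ satisfies (8). By Lemma 1 and induction, every $(x_n,d_n)$ is defined and satisfies (8), and the first three assertions of (11) hold. In particular $d_n\to b$.

For $j\ge n$ we have $|x_j-x_n|\le d_j-d_n$. Therefore $x_n$ converges to some $x^*\in U(b)$, and $|x^*-x_n|\le b-d_n$. By (5) and (11),

$$|T(x^*)-T(x_n)|\le b-M(d_n)\le b-d_n,\qquad |-F(x_n)|\le b-d_n.$$

Thus $T(x^*)=\lim\,(x_n-F(x_n))=x^*$.

Let $x^{**}\in U(q)$ be any zero, and put $y_n=T^n(0)$. Induction with (5) gives

$$|y_n|\le M^n(0),\qquad |x^{**}-y_n|\le M^n(q)-M^n(0).$$

So $x^{**}=\lim y_n$, which proves uniqueness. ∎

**Remark 1.** (a) Condition (4) holds under the split condition

$$K(r)\in B(P(y)),\qquad |R(y,z)|\le M(r+c)-M(r)-K(r)c. \tag{12}$$

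Suppose that $M$ is order convex, $M'(0)$ is positive, (6) holds and

$$M'(p)^np\to0. \tag{13}$$

Then $0\le M^n(p)-M^n(0)\le M'(p)^np$. Hence (7) holds and the zero is unique in $U(p)$.

(b) The theorem of [2] concerns $J=F'$ and order convex $L_0,L,M$. It assumes

$$L_0'(0)\in B(I-F'(0)),\qquad |-F(0)|\le L_0(0), \tag{14}$$

$$L_0'(|y|)-L_0'(0)\in B(F'(0)-F'(y))\quad(|y|\le p), \tag{15}$$

$$L'(|y|+|z|)-L'(|y|)\in B(F'(y)-F'(y+z))\quad(|y|+|z|\le p). \tag{16}$$

It also assumes $L_0\le M$, $L_0'\le M'$, $M(p)\le p$, (13), and

$$M'(\bar d_n)(b-\bar d_n)+L(\bar d_n)\le b\quad\text{for all }n, \tag{17}$$

where $\bar d_0=0$ and $\bar d_{n+1}=L(\bar d_n)+L_0'(|x_n|)|x_{n+1}-x_n|$. Meyer's theorem is the case $L_0=L=M$.

The proof in [2] uses the further orderings $L_0(0)\le L(0)$, $L_0'\le L'$ and $M\le L$. Under them, $L$ is a step majorant (see the proof of Theorem 2 with $s=1$, which does not use symmetry). Also $M^n(0)\le L^n(0)\le\bar d_n\le b$, so $L^n(0)\to b$. Thus Theorem 1, applied to $L$ on $[0,b]$, covers every such case. For a norm and $L(r)=\eta+\ell r^2/2$, all these cases satisfy $2\ell\eta\le1$.

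(c) Take $X=V$ and $E=\{(x,r):0\le x\le r\}$. If $T$ is isotone and order convex, then $M=T$ is a step majorant for $J=F'$. This gives monotone convergence of Newton's method.

(d) The test can be restarted at any iterate. If $|x_n|\le r\le p$ and $|-F(x_n)|\le\rho$, then

$$u\mapsto\rho+M(r+u)-M(r)$$

is a step majorant for $F(x_n+\cdot)$ on $[0,p-r]$. Whenever it satisfies (6) and (7), Theorem 1 gives convergence and an a posteriori bound for $|x^*-x_n|$.

## 3. Explicit Majorants

From now on $J=F'$, and $F$ is $C^1$ on an open set containing $U(p)$. Put

$$Q(r)=L_0(r)-L_0(0)-L_0'(0)r,\qquad L_1=L-L_0.$$

A better constant is available when

$$L_1'(r+\tau c)-L_1'(r)\le\tau\big(L_1'(r+c)-L_1'(r)\big)\quad(0\le\tau\le1;\ r,c\in C;\ r+c\le p). \tag{18}$$

This holds if $L_1$ is quadratic, or is a power series with positive multilinear coefficients.

**Theorem 2.** *Let the structure be symmetric, and let $L_0,L$ be order convex and satisfy (14)–(16). Fix $s\in[0,1]$. Put $\theta=s^2$ if (18) holds, and $\theta=s$ otherwise. Let $M$ be $C^1$ and suppose that on $[0,p]$*

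$$M-L_0-\theta L_1\ \text{is order convex},\qquad M'\ge L_0'+2(1-s)Q'. \tag{19}$$

*Then $M$ is a step majorant. Consequently, (6) together with (7) or (13) implies all conclusions of Theorem 1, without (17). For $s=0$, neither $L$ nor (16) is needed.*

*Proof.* First let $r=|y|$ and $c=|z|$. By (14) and (15), $|P(y)z|\le L_0'(r)c$. We have

$$R(y,z)=\int_0^1w(\tau)\,d\tau,\qquad w(\tau)=\big(F'(y)-F'(y+\tau z)\big)z.$$

For $i=0,1$ put $e_i(\tau)=(L_i'(r+\tau c)-L_i'(r))c$. Condition (16) gives

$$|w(\tau)|\le e_0(\tau)+e_1(\tau).$$

Comparing both derivatives with $F'(0)$, and using (15) and symmetry, gives

$$|w(\tau)|\le Q'(r)c+Q'(r+\tau c)c=e_0(\tau)+2Q'(r)c.$$

We claim that

$$|R(y,z)|\le\int_0^1(e_0+\theta e_1)\,d\tau+2(1-s)Q'(r)c.$$

For $\theta=s$, average the two bounds on $w$ with weights $s$ and $1-s$. For $\theta=s^2$, use the first bound on $[0,s]$ and the second on $[s,1]$. By (18),

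$$\int_0^se_1(\tau)\,d\tau=s\int_0^1e_1(s\tau)\,d\tau\le s^2\int_0^1e_1(\tau)\,d\tau,$$

which proves the claim.

By (19), the integral in the claim is at most $M(r+c)-M(r)-M'(r)c$, and

$$L_0'(r)c+2(1-s)Q'(r)c\le M'(r)c.$$

Adding the estimates proves (4) for $r=|y|$ and $c=|z|$.

Finally, $M$ is order convex, because $L_0+\theta L_1=(1-\theta)L_0+\theta L$ is. Also $M'$ is positive. Hence $M(r+c)-M(r)=\int_0^1M'(r+\tau c)c\,d\tau$ increases with both $r$ and $c$, and (4) follows in general. ∎

If $L_0'\le L'$, one choice satisfying (19) is $M=L_0+\theta(L-L_0)+2(1-s)Q$. For proportional majorants we can do better.

**Corollary 1.** *Let the structure be symmetric, and let $L_0$ be order convex and satisfy (14) and (15). Then*

$$M(r)=L_0(0)+L_0'(0)r+mQ(r)$$

*is a step majorant in each of the following cases:*

*(a) $m=3$;*

*(b) (16) holds with $L=L_0+(k-1)Q$, where $k\ge1$, and $m=(3k-1)/(k+1)$;*

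*(c) (16) and (18) hold with this $L$, and $m$ equals*

$$m(k)=3-\frac{4}{1+\sqrt{2k-1}}. \tag{20}$$

*Proof.* For (a), take $s=0$. In the other cases (19) holds as soon as $m-1\ge\max\{\theta(k-1),\,2(1-s)\}$. Take $s=2/(k+1)$ in (b), and $s=2/(1+\sqrt{2k-1})$ in (c). In each case both terms equal $m-1$. ∎

Meyer's theorem uses $m=k$. In contrast, $m(k)<\min\{k,3\}$ for every $k>1$. For instance, $m(5)=2$ and $m(25)=5/2$. The next result shows that (20) gives the least step majorant of the Lipschitz class.

**Proposition 1.** *Let $X=V=\mathbf R$ and $k>1$. Suppose that $M$ is a step majorant on $[0,p]$ for every $F$ such that $|T'(y)|\le|y|$ and $T'$ is $k$-Lipschitz. Then $M(t)-M(0)\ge m(k)t^2/2$ on $[0,p]$.*

*Proof.* Let $s=2/(1+\sqrt{2k-1})$ and $m=m(k)$, so that $(k-1)s^2=2(1-s)=m-1$. Given $t\in(0,p]$, put $r=(1-s)t$ and $c=st$. Define

$$T'(y)=y\quad(y\le r),\qquad T'(y)=\max\{r-k(y-r),\,-y\}\quad(y\ge r).$$

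This function belongs to the class. For $\tau\ge0$,

$$T'(r)-T'(r+\tau)=\tau+\min\{(k-1)\tau,\,2r\},$$

and the minimum changes branch at $\tau=sc$. Therefore

$$|P(r)c|+|R(r,c)|=rc+\tfrac12c^2+\tfrac12(k-1)s^2c^2+2(1-s)rc=m\big(rc+\tfrac12c^2\big).$$

So $M(t)-M((1-s)t)\ge\frac m2\big(t^2-(1-s)^2t^2\big)$. Sum this over the points $(1-s)^jt$ and use that $M$ is isotone. ∎

**Remark 2.** Let $|\cdot|$ be the norm, $F'(0)=I$ and $\|F(0)\|\le\eta$, with $\eta>0$. On the open ball of radius $1/\ell_0$, let $F'$ have center-Lipschitz constant $\ell_0$ and Lipschitz constant $\ell>\ell_0>0$.

(a) Use Remark 1(d) at $x_1$, with $r=\eta$ and $\rho=\ell_0\eta^2/2$. Newton's method converges if

$$(m+\sqrt m)\,\ell_0\eta\le1,\qquad m=m(\ell/\ell_0).$$

Thus $\ell_0\eta\le0.211$ suffices for every $\ell$. The constant in [6] is $3-2\sqrt2<0.172$.

(b) For moderate $\ell/\ell_0$, the criteria of [4] allow a larger $\eta$ than (a), but a later restart improves on them. They guarantee $\ell_0t_n<1$ for all $n$, where $t_0=0$, $t_1=\eta$ and

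$$t_2=t_1+\frac{\ell_0t_1^2}{2(1-\ell_0t_1)},\qquad t_{n+1}=t_n+\frac{\ell(t_n-t_{n-1})^2}{2(1-\ell_0t_n)}\quad(n\ge2). \tag{21}$$

The usual estimates give $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$ and $\|F(x_n)\|\le\ell(t_n-t_{n-1})^2/2$. From $x_3=T(x_2)+T'(x_2)(x_3-x_2)$ we also get

$$\|x_3\|\le\eta+\tfrac12\ell_0t_2^2+\ell_0t_2(t_3-t_2)=t_3-\delta,\qquad\delta=\tfrac12(\ell-\ell_0)(t_2-t_1)^2>0.$$

So $\|x_n\|\le t_n-\delta$ for $n\ge3$, and

$$u\mapsto\tfrac12\ell(t_n-t_{n-1})^2+\ell_0(t_n-\delta)u+\tfrac12\ell u^2$$

is a step majorant at $x_n$. Theorem 1 applies if $\ell(t_n-t_{n-1})\le1-\ell_0(t_n-\delta)$.

The left side tends to $0$ and the right side exceeds $\ell_0\delta$. Hence the test holds strictly for some $n$, and by continuity it also holds for slightly larger $\eta$.

## 4. Necessity of the Majorant Condition

In this section the structure is symmetric, $D=X$, and $x\mapsto|x|$ is continuous. This includes norms, products of normed spaces, and Banach lattices with their modulus.

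Let $M:[0,p]\to V$ be isotone. Choose $y,z,r,c$ with $|y|\le r$, $|z|\le c$ and $r+c\le p$. An *extension* of $(F,M)$ is a fixed point system on $X\times X\times\mathbf R^{N+1}$ of the form

$$\begin{gathered}\xi=z,\qquad w=T(y+\xi)-T(y),\qquad v_1=S_1(w),\\ v_j=S_j(v_{j-1})\ \ (2\le j\le N),\qquad u=\chi(v_N)+g(u),\end{gathered} \tag{22}$$

where $S_j,\chi,g$ are real $C^1$ functions. It comes with the majorant

$$\hat M(\xi,w,v,u)=\big(c,\ M(r+\xi)-M(r),\ \mu_1(w),\ \mu_2(v_1),\dots,\mu_N(v_{N-1}),\ 0\big), \tag{23}$$

where the $\mu_j$ are isotone and nonnegative.

We use the product convergence structure. The iterates $\hat M^n(0)$ become stationary at

$$\hat b=(c,\omega,\beta_1,\dots,\beta_N,0),\qquad\omega=M(r+c)-M(r).$$

So (7) always holds. Call the extension *admissible* if it satisfies (6) with $p=\hat b$, and every row except possibly the second satisfies (4) on $[0,\hat b]$.

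For a row $v=S(w)$, Newton's method reads

$$v^{(n+1)}=S(w^{(n)})+S'(w^{(n)})\big(w^{(n+1)}-w^{(n)}\big). \tag{24}$$

The following lemma supplies rows that turn step length into overshoot, with an arbitrarily small loss.

**Lemma 2.** *Let $\nu$ be a continuous seminorm on a Banach space. Let $a=\nu(w')>0$, $a'=\nu(w''-w')>0$ and $0<\varepsilon<a$. Put*

$$\mu(t)=(1+4\varepsilon)(t-a+\varepsilon)_+.$$

*There is a real $C^\infty$ function $S$ with $S(0)=0$ such that, whenever $\nu(x)\le t$ and $\nu(h)\le t'$,*

$$|S'(x)h|+|S(x+h)-S(x)-S'(x)h|\le\mu(t+t')-\mu(t). \tag{25}$$

*Moreover, (24) maps the sequence $0,\dots,0,w',w'',w'',\dots$ to $0,\dots,0,a'/2,0,0,\dots$.*

*Proof.* By the Hahn–Banach theorem there are linear functionals with $|\phi|,|\psi|\le\nu$, $\phi(w')=a$ and $\psi(w''-w')=a'$. Let $\zeta:\mathbf R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,a-\varepsilon]$ and to $1$ on $[a,\infty)$.

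Take a smooth compactly supported $\sigma$ with

$$\sigma(0)=0,\qquad\sigma'(0)=\tfrac12,\qquad-\varepsilon\le\sigma'\le\tfrac12.$$

Replacing $\sigma(t)$ by $\delta\sigma(t/\delta)$ with $\delta$ small, we may assume that $\sigma(a')=0$ and $\sup|\sigma|\cdot\sup|\zeta'|\le\varepsilon$. Define

$$S(x)=\zeta(\phi(x))\,\sigma(\psi(x-w')).$$

Then $S$ vanishes near $0$, $S(w')=S(w'')=0$, and $S'(w')=\psi/2$. This proves the last assertion.

Next, $S'(x)=\alpha(x)\psi+\alpha_1(x)\phi$ with $-\varepsilon\le\alpha\le\frac12$ and $|\alpha_1|\le\varepsilon$. Hence

$$|S'(x)h|+|(S'(x+\tau h)-S'(x))h|\le\big(\tfrac12+\varepsilon\big)t'+\big(\tfrac12+3\varepsilon\big)t'=(1+4\varepsilon)t'.$$

The left side vanishes when $t+\tau t'\le a-\varepsilon$. Integration over $\tau\in[0,1]$ gives (25). ∎

**Lemma 3.** *Let the Newton sequence of a real unknown $v$ be $0,\dots,0,e,e',e',\dots$, and let $0\le\beta<e$. There are smooth $\chi$ and $g$, vanishing near $[-\beta,\beta]$ and near $0$ respectively, such that the row $u=\chi(v)+g(u)$ has the Newton sequence $0,\dots,0,2,-2,2,-2,\dots$.*

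*Proof.* In addition to the vanishing conditions, prescribe

$$\chi(e)=2,\qquad\chi'(e)=0,\qquad g(\pm2)=-\chi(e'),\qquad g'(\pm2)=\tfrac12.$$

The iterates of $u$ are zero up to the first index at which $v=e$, and the next one is $2$. After that, the Newton equation is $u^{(n+1)}=\frac12(u^{(n+1)}-u^{(n)})$. ∎

**Theorem 3.** *Under the assumptions of this section, $M$ is a step majorant for $F$ on $[0,p]$ if and only if Newton's method converges for every admissible extension. If $M$ is not a step majorant, there is an admissible extension, with $S_j,\chi,g$ of class $C^\infty$, whose Newton sequence is well defined and eventually alternates between two distinct points.*

*Proof.* If $M$ is a step majorant, then the second row also satisfies (4), by Remark 1(d). Theorem 1 then gives convergence.

Conversely, suppose that (4) fails at $y,z,r,c$, and use these data in (22). The Newton sequence of $\xi$ is $0,z,z,\dots$. That of $w$ is $0,w',w'',w'',\dots$, where

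$$w'=P(y)z,\qquad w''=w'+R(y,z).$$

Since $C$ is a closed convex cone, there is a positive continuous functional $\lambda$ on $V$ with

$$\lambda|w'|+\lambda|w''-w'|>\lambda\omega.$$

Then $\nu=\lambda|\cdot|$ is a continuous seminorm. Put $a=\nu(w')$, $a'=\nu(w''-w')$ and $\beta_0=\lambda\omega$. Thus $0\le\beta_0<a+a'$.

*Case 1: $a=0$ or $a'=0$.* Here $\nu(w'')=a+a'$. Take $N=1$ and $\mu_1=\lambda$. Let $S_1$ be linear, with $|S_1|\le\nu$ and $S_1(w'')=a+a'$. This row satisfies (4). Its Newton sequence is $0,\dots,0,e,e,\dots$ with $e=a+a'>\beta_1$.

*Case 2: $a,a'>0$.* Obtain $S_1$ from Lemma 2 and put $\mu_1=\mu\circ\lambda$. The Newton sequence of $v_1$ is zero except for one term $e_1=a'/2$.

Continue to apply Lemma 2 on the real line, with $w'=e_j$ and $w''=0$. The sequence of $v_j$ is then zero except for one term $e_j=2^{-j}a'$. All these rows satisfy (4), by (25). With a common $\varepsilon$, their majorant values are

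$$\beta_1=(1+4\varepsilon)(\beta_0-a+\varepsilon)_+,\qquad\beta_{j+1}=(1+4\varepsilon)(\beta_j-e_j+\varepsilon)_+.$$

At $\varepsilon=0$ this recursion gives

$$\beta_N=\big(\beta_0-a-a'+2^{1-N}a'\big)_+,$$

which vanishes for large $N$. Fix such an $N$. By continuity, $\beta_N<e_N$ for all sufficiently small $\varepsilon>0$.

In both cases, take the last row from Lemma 3 with $\beta=\beta_N$. It vanishes near $U(\hat b)$, so the extension is admissible.

At every iterate, the derivative of the right side of (22) is triangular. Its diagonal is zero except for the last entry, which is $0$ or $\frac12$. So the Neumann series in (2) converge, and (2) produces the sequences computed above. All coordinates but $u$ become stationary, while $u$ alternates between $2$ and $-2$. ∎

**Remark 3.** The auxiliary rows constructed above even satisfy the split condition (12). So a condition that admits all operators satisfying (12), and is preserved by shifting the origin and stacking equations, cannot be weaker than (4) and still yield Theorem 1.

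The failure is not due to the absence of a solution. If (5) holds, Case 1 cannot occur, and $(z,w'',0,\dots,0)\in U(\hat b)$ solves (22). In particular, for $1\le m<m(k)$, the function in Proposition 1 with $M(r)=mr^2/2$ has a solvable admissible extension on which Newton's method cycles.

In the two final examples, every row satisfies the hypotheses (14)–(16) of [2]. We use the following fact, which is checked on the two partial derivatives. If $f(0)=0$, $|f'|\le\kappa$ and $f'$ is $\ell$-Lipschitz, then $\xi f(w)$ satisfies (15) and (16) with the respective majorants

$$\kappa r_1r_2\qquad\text{and}\qquad\kappa r_1r_2+\tfrac12\ell r_1r_2^2.$$

**Example 1 (the factor 3 cannot be lowered).** On $\mathbf R^2$ let

$$T(\xi,w)=(1,\ 2+\xi f(w)),\qquad L_0(r)=(1,\ 2+\kappa r_1r_2).$$

If $m\kappa<1$, then $M(r)=(1,\,2+m\kappa r_1r_2)$ satisfies (6) and (13) with $p=(1,\,2/(1-m\kappa))$.

For $\kappa<1/3$, Corollary 1(a) therefore gives convergence for every $\ell$. The iterates of the Lipschitz majorant above are bounded only if $4\ell\le(1-\kappa)^2$.

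Now let $1\le m<3$, and choose $\kappa\in(1/3,1/m)$. There is a smooth $f$ with $|f'|\le\kappa$, bounded $f''$, and

$$f(0)=0,\qquad f(2)=\tfrac23,\qquad f(3)=\tfrac13,\qquad f'(2)=f'(3)=\tfrac13.$$

Newton's method gives $(0,0),(1,2),(1,3),(1,2),\dots$. So no factor below $3$ is valid independently of $L$.

**Example 2 (the mean of $L_0$ and $L$ does not suffice).** The criterion $(\ell+\ell_0)\eta\le1$ for norms, stated in [2], says that $M=(L_0+L)/2$ has a fixed point. We show that this has no counterpart in general convergence structures. More precisely, (17) cannot be dropped for

$$M=(1-\theta)L_0+\theta L,\qquad 0\le\theta<\frac{\sqrt5-1}{2}.$$

Let $f(0)=0$ and $f'(t)=\max\{1-|t|,-1\}$. Start with the rows

$$\xi=1,\qquad w=2\xi^2,\qquad v=\xi f(w).$$

The first two rows serve as their own majorants $L_0=L$. For the third, use the fact above with $\kappa=\ell=1$. The Newton sequence of $v$ is $0,0,2,0,0,\dots$, and the corresponding component of $b$ is $2+2\theta$.

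Suppose that a row has a Newton sequence with a single nonzero term $e>0$, and majorant value $\beta<\gamma e$, where $\gamma>1$. Append the row

$$\tilde v=-(v-e/\gamma)_+^2,\qquad\text{with}\quad L_0=L=(r-e/\gamma)_+^2.$$

It satisfies (15) and (16), since $t\mapsto(t-e/\gamma)_+$ is convex and increasing. By (24), its Newton sequence has the single nonzero term $\tilde e=e^2(1-\gamma^{-2})$. Its majorant value satisfies

$$\tilde\beta<e^2(\gamma-\gamma^{-1})^2=(\gamma^2-1)\,\tilde e.$$

Start with $\gamma$ strictly between $1+\theta$ and $(1+\sqrt5)/2$. The map $\gamma\mapsto\gamma^2-1$ reaches a value at most $1$ in finitely many steps. At that stage $\beta<e$, and we append the row of Lemma 3 with zero majorants.

With $p=b$, the operator $M'(p)$ is nilpotent. All hypotheses of [2] other than (17) hold, but Newton's method cycles.

Two questions remain undecided here, both concerning systems in which every row satisfies (14)–(16). One is the least valid weight $\theta\in[(\sqrt5-1)/2,\,1]$. The other is whether $m(k)$ is still optimal for mere convergence when all rows must have the same ratio $k$.

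## REFERENCES

[1] Anastassiou, G.A. and Argyros, I.K., Semilocal convergence of Newton-like methods under general conditions, with applications in fractional calculus, *J. Numer. Anal. Approx. Theory* **44** (2015), 113–126.

[2] Argyros, I.K., A unifying theorem on Newton's method in a Banach space with a convergence structure under weak assumptions, *Southwest J. Pure Appl. Math.*, Issue 1 (2003), 56–65.

[3] Argyros, I.K., Solving equations using Newton's method under weak conditions on Banach spaces with a convergence structure, *Rev. Anal. Numér. Théor. Approx.* **37** (2008), 17–26.

[4] Argyros, I.K. and Hilout, S., Weaker conditions for the convergence of Newton's method, *J. Complexity* **28** (2012), 364–387.

[5] Chen, X. and Yamamoto, T., Convergence domains of certain iterative methods for solving nonlinear equations, *Numer. Funct. Anal. Optim.* **10** (1989), 37–48.

[6] Dubin, A., An improved convergence theorem for the Newton method under relaxed continuity assumptions, arXiv:1503.03543 (2015).

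[7] Guo, C.-H., Comments on finite termination of the generalized Newton method for absolute value equations, arXiv:2401.12407 (2024).

[8] Meyer, P.W., A unifying theorem on Newton's method, *Numer. Funct. Anal. Optim.* **13** (1992), 463–473.

[9] Ortega, J.M. and Rheinboldt, W.C., *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.
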